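# Controlling the False Discovery Rate with Knockoffs Generated After Arbitrary Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li, Tang and Zhu (2025) suggest screening the variables of a linear model, generating knockoffs for the survivors, and testing them on the same data. We ask what this second stage can certify. With Benjamini–Hochberg critical values, its false discovery rate (FDR) can tend to one. We give critical values that control the directional FDR in finite samples for every design and every screening rule, without sample splitting. Suppose $m$ of $d$ variables survive and a fraction $\pi$ of them carry signal. The sharp signal threshold at level $\alpha$ is then $\{2\log(d/m)/(\alpha\pi)\}^{1/2}$, whereas simultaneous post-selection inference needs order $\{m\log(d/m)\}^{1/2}$ in the worst case. We also show that the semidefinite constraint on knockoffs is intrinsic to this problem. For every Gram matrix and coefficient vector, our procedure with a constant factor more data matches the power of any valid procedure, up to an additive $2\alpha+\epsilon$. In the least favorable design, the screen picks each survivor from among its own knockoff copies.

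*Keywords:* false discovery rate, knockoff, multiple testing, post-selection inference, semidefinite programming, variable screening.

## 1 Introduction

### 1.1 Overview

The procedure of Benjamini and Hochberg (1995), henceforth BH, controls the FDR for independent $p$-values. Regression estimates are rarely independent. The knockoff methods of Barber and Candès (2015) and Candès et al. (2018) handle the dependence by adding a synthetic copy of each variable.

Sarkar and Tang (2022) observed that knockoffs yield two estimators of each coefficient, and that one of the two sets has independent components. Chang et al. (2025) carry this idea to high dimensions with the debiased Lasso. Biswas and Ramdas (2026) refine the way the two sets are combined.

Every knockoff construction obeys a semidefinite constraint involving the Gram matrix. Li and Fithian (2021) show that this constraint can leave knockoffs powerless in problems where Bonferroni's method succeeds. In ordinary multiple testing, it is therefore a cost of the method.

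### 1.2 Multiple testing after screening

There are three main ways to account for a screening step.

The first withholds information from the screen, by randomization (Tian and Taylor, 2018) or by splitting the sample. Barber and Candès (2019) note that screening on the full data breaks the symmetry between variables and knockoffs, and they screen on a subsample. Recent proposals do the same (Nir and Keinan, 2026).

The second conditions on the selection event (Lee et al., 2016). This requires the screening rule to be known.

The third protects against every screening rule. The post-selection inference (PoSI) of Berk et al. (2013) does so by covering all coefficients of all submodels. For submodels of size $m$, its critical value has worst-case order $\{m\log(d/m)\}^{1/2}$. Restricted isometry reduces this only in proportion to the isometry constant (Bachoc et al., 2018). A refitted coefficient depends on the other survivors, so there are $m\binom dm$ possible targets. Treating them as one family, as in Benjamini and Yekutieli (2005), gives the same order.

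To our knowledge, the cost of FDR control under an unknown screening rule has not been determined.

### 1.3 Motivation, the framework, and our contributions

Chang et al. (2025, Sections 4.2.3 and G.6) study a two-stage variant of their method by simulation. They screen with the Lasso, generate knockoffs for the survivors, and test on the same data. They report good performance, while the same scheme without knockoffs has false discovery proportions above $0.8$. They credit the knockoffs but give no theorem. What protection do knockoffs provide when they are generated after the screen?

Our answer has three parts.

First, they do not remove selection bias. In a standard sparse model, the two-stage variant rejects almost every survivor (Theorem 1).

Second, their semidefinite constraint limits the number of coefficients that a screen can distort at once. This gives finite-sample FDR control for all designs and screens (Theorem 2). When a fixed fraction of the survivors is discovered, the factor $m^{1/2}$ of PoSI disappears. The resulting threshold is sharp, including its constant (Theorem 3).

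Third, the constraint cannot be avoided. For each Gram matrix and coefficient vector, it determines how many signs any valid procedure can declare, up to a constant factor in sample size and an additive $(2\alpha+\epsilon)m$ (Theorem 4). If $d$ exceeds a constant multiple of $m^3$, a corresponding bound holds for procedures that also inspect the discarded variables (Theorem 5). After unknown screening, the failures found by Li and Fithian are thus shared by every method.

Theorem 2 is elementary. It uses a uniform bound over submodels, of the kind studied by Kuchibhotla et al. (2023), and a two-term decomposition like that of Bachoc et al. (2018). Our main contribution is the lower bounds. They combine the multiple knockoffs of Gimenez and Zou (2019) with Gaussian rounding of a semidefinite program, a device due to Goemans and Williamson (1995).

### 1.4 Notation and organization

Write $[m]=\{1,\dots,m\}$. The $\ell_q$-norm of a vector is $|\cdot|_q$, and $|\cdot|_\infty$ is taken entrywise for matrices. The entrywise product is $\circ$, and $\mathbf 1$ is a vector of ones. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For $J\subseteq[d]$, let $P_J$ be the projection onto the span of the columns $X_J$.

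Section 2 describes the procedure and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Setting and background

Let $X\in\mathbb R^{n\times d}$ be fixed, or conditioned upon, and let
$$y=\mu+\varepsilon ,$$
where $\mu\in\mathbb R^n$ is arbitrary and the noise level is $\sigma$. A *screen* is any measurable, possibly randomized rule that returns a set $S\subseteq[d]$ of linearly independent columns. Put
$$m=|S|,\qquad G=X_S^\top X_S,\qquad \hat\beta=G^{-1}X_S^\top y,\qquad \beta^S=G^{-1}X_S^\top\mu .$$

A *procedure* is a possibly randomized function of $(d,\sigma,G,X_S^\top y)$ that returns signs $\hat s\in\{-1,0,1\}^m$. Its numbers of discoveries and false discoveries are
$$R=\#\{j:\hat s_j\neq0\},\qquad V=\#\{j:\hat s_j\neq0,\ \hat s_j\beta^S_j\le0\}.$$
Let $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. This is the directional criterion of Barber and Candès (2019). If $\mu=X\beta_0$ and $S$ contains the support of $\beta_0$, then $\beta^S$ is a subvector of $\beta_0$. In that case every rejected null of the full model is counted in $V$.

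Knockoffs for the survivors are indexed by a diagonal matrix $D$ with $0\preceq D\preceq2G$. We write $\Delta=D/2$ and call a diagonal $\Delta$ *feasible* if
$$0\preceq\Delta\preceq G. \tag{1}$$
The standardized differences between variables and knockoffs can be represented as
$$t_2=\bar t+\omega,\qquad \bar t=\Delta^{1/2}\hat\beta/\sigma,\qquad \omega\sim\mathcal N(0,\,I-\Delta^{1/2}G^{-1}\Delta^{1/2}), \tag{2}$$
where $\omega$ is freshly generated noise (Sarkar and Tang, 2022; Li and Fithian, 2021). For fixed $(S,\Delta)$ and Gaussian errors, $t_2$ has independent components. The vector $\bar t$ is its average over the knockoff draw.

### 2.2 Multiple testing with screened knockoff statistics

Fix $0<\gamma<\alpha<1$ before seeing the data. Define
$$w_d(v)=1+\Big[2\log\frac{e(1+\gamma^{-1})d}{v}\Big]^{1/2},\qquad
\delta(G)=\frac{\lambda_{\max}(G)-\lambda_{\min}(G)}{\lambda_{\max}(G)+\lambda_{\min}(G)} .$$
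As in Lehmann and Romano (2005), we work with the smallest unacceptable number of errors among $k$ discoveries, here $v_k=\lfloor(\alpha-\gamma)k\rfloor+1$. The critical values are
$$z_k=\min\Big\{\Big(\frac m{v_k}\Big)^{1/2}w_d(m),\ \ w_d(v_k)+\delta(G)\Big(\frac m{v_k}\Big)^{1/2}w_d(m)\Big\}. \tag{3}$$
They are nonincreasing in $k$, and they are at least $w_d(m)$ because $v_k\le m$.

> **Algorithm 1** (Step-up testing after screening)
>
> **Step 1.** Choose a feasible $\Delta$, possibly using the data, and compute $\bar t$.
>
> **Step 2.** Order $|\bar t|_{(1)}\ge\dots\ge|\bar t|_{(m)}$. Let $R$ be the largest $k$ with $|\bar t|_{(k)}>z_k$, or $0$ if there is none.
>
> **Step 3.** Set $\hat s_j=\operatorname{sgn}(\bar t_j)$ for the $R$ largest $|\bar t_j|$, and $\hat s_j=0$ otherwise.

### 2.3 Selection of $(\Delta,\hat\sigma)$

Validity holds for every choice of $\Delta$. For the power results we solve, for each $\tau\in[d]$,
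$$\max_{\Delta\text{ feasible}}\ \sum_{j=1}^m\min\{\Delta_j\hat\beta_j^2/\sigma^2,\ \tau\}, \tag{4}$$
and keep the solution that gives the most discoveries. This is the semidefinite program of Barber and Candès (2015), with columns rescaled by their fitted coefficients.

If $\sigma$ is unknown, it may be replaced by an estimate $\hat\sigma$. The bounds in Theorem 2 then increase by at most $\mathbb P(\hat\sigma<\sigma)$.

## 3 Theoretical guarantees

### 3.1 Overview

We use two conditions on the errors.

**Condition 1.** $\mathbb E\exp(a^\top\varepsilon)\le\exp(\sigma^2|a|_2^2/2)$ for all $a\in\mathbb R^n$.

**Condition 2.** $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$.

Condition 2 implies Condition 1. A procedure is *$\alpha$-valid* if, under Condition 2, its FDR is at most $\alpha$ for every $n$, design, mean and screen.

Power is evaluated when $X_S^\top y\sim\mathcal N(G\beta,\sigma^2G)$, and we write $\mathbb E_{G,\beta}$ for the expectation. This is the case in which the survivors were chosen independently of the noise, although the procedure cannot know it. Throughout,
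$$L=2\log(d/m).$$

### 3.2 Main results

We begin with the two-stage variant of Chang et al. (2025). Their statistics are recalled in Section A.1.

**Theorem 1.** *Let $X$ have independent $\mathcal N(0,1)$ entries, and let Condition 2 hold given $X$. Let $\mu=X\beta_0$, where $\beta_0$ has at most $s_0$ nonzero entries. Let $S$ be the support of a Lasso fit with any positive, data-dependent penalty. Suppose that $d\to\infty$ and, for some $c>0$,*
$$\mathbb P(1\le|S|\le m_n)\to1,\qquad (m_n+s_0)^2\log d\ll n,\qquad m_n+s_0\le d^{1-c}.$$
*Generate exact model-X knockoffs with $D=I$ for the survivors. Apply either algorithm of Chang et al. to these $|S|$ hypotheses, with tuning parameters $O\{(n^{-1}\log d)^{1/2}\}$. Then $R/|S|\to1$ in probability.*

For example, stop the Lasso path when $m_n\gg s_0$ variables are active. The ordinary FDR for the full model then tends to one. The next result shows that (3) repairs the second stage.

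**Theorem 2.** *Let Condition 1 hold. For every design, mean, screen and data-dependent feasible $\Delta$, Algorithm 1 satisfies*
$$\mathbb P(\mathrm{FDP}>\alpha-\gamma)\le\gamma\qquad\text{and}\qquad \mathrm{FDR}\le\alpha .$$
*Suppose instead that $t_2$ replaces $\bar t$, with $\omega$ drawn after $\Delta$ is chosen, and that $z_k+w_m(v_k)$ replaces $z_k$. Then $\mathbb P(\mathrm{FDP}>\alpha-\gamma)\le2\gamma$.*

For $\pi\in(0,1]$, $\delta\in[0,1]$ and $r>0$, let $\mathcal C(\pi,\delta,r)$ consist of the pairs $(G,\beta)$ such that:

- $G\succ0$ and $\delta(G)\le\delta$;
- $\beta$ has exactly $\lceil\pi m\rceil$ nonzero entries;
- some feasible $\Delta$ has $\Delta_j\beta_j^2/\sigma^2\ge rL$ at all of these entries.

Taking $\delta=1$ leaves $G$ unrestricted. A sequence of procedures is *consistent* on this class if
$$\sup_{(G,\beta)\in\mathcal C(\pi,\delta,r)}\mathbb E_{G,\beta}\,\#\{j:\hat s_j\ne\operatorname{sgn}\beta_j\}=o(m).$$

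**Theorem 3.** *Fix $\alpha\in(0,1/2)$, $\pi$, $\delta$ and $r$, and put $q=\alpha\pi$. Let $m\to\infty$ and $d/m\to\infty$.*

*(i) Suppose that $\gamma\to0$ and $\log(1/\gamma)=o(L)$. Algorithm 1 with (4) is consistent if*
$$r^{1/2}>\min\{q^{-1/2},\ 1+\delta q^{-1/2}\}.$$

*(ii) No sequence of $\alpha$-valid procedures is consistent if $\delta=1$ and $r^{1/2}<q^{-1/2}$, or if $\delta<1$ and*
$$r^{1/2}<\frac{1+\delta\{(1-q)/q\}^{1/2}}{(1+\delta)^{1/2}} .$$

**Remark 1.** The exact threshold is $r=1/(\alpha\pi)$ for unrestricted survivors and $r=1$ for orthogonal ones. Between these cases, the two bounds on $r$ differ by a factor of at most $(1+\delta)/(1-q)$.

In particular, it is not enough to use the BH critical values with the original denominator $d$. By the proof of (i), that rule is consistent for every $r>1$. By (ii), it is not $\alpha$-valid.

Theorem 3 measures signal strength on the knockoff scale. Our main result shows that this scale is the right one for every instance. Define
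$$K(G,\beta;\tau)=\max_{\Delta\text{ feasible}}\#\{j:\Delta_j\beta_j^2/\sigma^2\ge\tau\}.$$

**Theorem 4.** *Fix $0<\gamma<\alpha<1/2$ and $\epsilon>0$. There are positive constants $c$, $C$ and $N_0$, depending only on $(\alpha,\gamma,\epsilon)$, such that the following hold for all $m\ge1$, $d\ge N_0m$, $G\succ0$ and $\beta\in\mathbb R^m$.*

*(i) Every $\alpha$-valid procedure satisfies*
$$\mathbb E_{G,\beta}(R)\le K(G,\beta;cL)+(2\alpha+\epsilon)m .$$

*(ii) Algorithm 1 with (4) satisfies*
$$\mathbb E_{G,\beta}(R-V)\ge K(G,\beta;CL)-\epsilon m .$$

**Remark 2.** Replicating the experiment $\ell$ times replaces $G$ by $\ell G$, and $K(\ell G,\beta;\ell\tau)=K(G,\beta;\tau)$. With $\lceil C/c\rceil$ times the data, Algorithm 1 therefore matches any valid procedure up to $(2\alpha+2\epsilon)m$ discoveries. The competitor may be tailored to $(G,\beta)$ and may use both sets of paired statistics.

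An additive term of order $\alpha m$ is unavoidable. A procedure that declares all signs with probability $\alpha$, and none otherwise, is $\alpha$-valid.

**Remark 3.** The two bounds meet because (1) has two meanings. It is the condition under which $\hat\beta$ can be whitened to have precisions $\Delta_j/\sigma^2$. It is also the condition under which each survivor can have arbitrarily many copies, each with a private component of squared length $\Delta_j$.

A screen that chooses among $d/m$ such copies can shift $X_j^\top y$ by nearly $\sigma(\Delta_jL)^{1/2}$. Where (1) prevents $\Delta_j$ from growing, its Lagrange multiplier shows how these shifts can reverse the $j$th sign.

### 3.3 Further theoretical development

So far, procedures have ignored the discarded columns. For $d$ sufficiently large relative to $m$, the lower bound extends to procedures with access to all the data.

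**Theorem 5.** *Fix $\alpha\in(0,1/2)$ and $\epsilon>0$, and let Condition 2 hold. There are $c,N_0>0$ such that, for all $d\ge N_0m^3$, $G\succ0$ and $\beta\in\mathbb R^m$, some design $X$ has the following property.*

*Let a rule depending on $(X,y,S)$ have FDR at most $\alpha$ on this design, for all means and screens. Then there are a mean and a nonrandom $S$, with Gram matrix $G$ and $\beta^S=\beta$, for which*
$$\mathbb E(R)\le K(G,\beta;cL)+(2\alpha+\epsilon)m .$$

## 4 Examples

**Setting 1 (independent features).** Let $X$ have independent $\mathcal N(0,1)$ entries, with $d/m\to\infty$ and $mL=o(n)$. For fixed $S$, the singular values of $X_S$ lie in $n^{1/2}\pm(m^{1/2}+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). A union bound gives $\delta(G)=o_{\rm p}(1)$ uniformly over $S$.

For $k\asymp m$, we then have $z_k=\{1+o_{\rm p}(1)\}L^{1/2}$. To first order, this is the BH critical value for $d$ independent tests.

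**Setting 2 (comparisons with a control).** Let $G^{-1}=I+\mathbf 1\mathbf 1^\top$ and $\sigma=1$. Feasibility forces $\sum_j\Delta_j\le1$, so $K(G,b\mathbf 1;\tau)\le b^2/\tau$. By Theorem 4, every valid procedure has power at most $2\alpha+o(1)$ when $d/m\to\infty$ and $b^2=o(mL)$.

The ordinary refitted $z$-statistics have mean $b/\sqrt2$. A rule that looks only at those statistics thus needs thresholds of the PoSI order $(mL)^{1/2}$, even for the FDR. The knockoff statistics need only order $L^{1/2}$. In this sense, knockoffs generated after screening do provide protection.

**Size of the critical values.** Take $d=10^5$, $m=k=1000$, $\alpha=0.1$ and $\gamma=0.01$. Then $z_k$ is at most about $18.3$ for any $G$, and about $7.9$ when $\delta(G)=0.1$. For comparison, $(mL)^{1/2}\approx96$, and the uncorrected second stage uses $1.64$.

## 5 Discussion

Knockoffs generated after screening help through the constraint (1). Their random part can be averaged out. Protection against every screen remains expensive in absolute terms, so splitting or conditioning may be preferable when the analyst controls the screen.

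Three limitations should be noted. First, the guarantees concern submodel coefficients, and they transfer to the full model when the screen retains its support. Second, the lower bounds use sign errors, dense means and designs with $n=d$. They do not exclude smaller thresholds under sparsity, for a known screen such as the Lasso, or by exploiting $n\ll d$. Third, we have not determined the best constant in Theorem 4, or in Theorem 3 for $0<\delta<1$.

---

# Supplementary Material

Section A proves the theorems, and Section B proves the two lemmas behind the lower bounds. We take $\sigma=1$ throughout.

Let $Q=|P_S\varepsilon|_2^2=(\hat\beta-\beta^S)^\top G(\hat\beta-\beta^S)$. Simultaneously for all feasible $\Delta$,
$$\sum_j\Delta_j(\hat\beta_j-\beta_j^S)^2\le Q. \tag{S.1}$$
Each false discovery of Algorithm 1 contributes more than $w_d(m)^2\ge L$ to this sum. Hence
$$VL\le Q. \tag{S.2}$$

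## A Proofs of Theorems 1–5

### A.1 Proof of Theorem 1

We first recall the statistics. Let $Z=(X_S,\tilde X_S)$ and $\hat\Gamma=Z^\top Z/n$. The Lasso $\hat\gamma$ and the decorrelating matrix $\hat\Theta$ of Chang et al. satisfy
$$n^{-1}|Z^\top(y-Z\hat\gamma)|_\infty\le\varrho_1,\qquad |\hat\Gamma\hat\Theta-I|_\infty\le\varrho_2 .$$
The residual $e'$ of their scaled Lasso satisfies $n\hat\sigma^2=|e'|_2^2$ and $n^{-1}|Z^\top e'|_\infty\le\hat\sigma\varrho_3$. The debiased estimator is $\hat\gamma^{\rm bc}=\hat\gamma+n^{-1}\hat\Theta^\top Z^\top(y-Z\hat\gamma)$. The two statistics for survivor $j$ are
$$\frac{n^{1/2}a^\top\hat\gamma^{\rm bc}}{\hat\sigma\,(a^\top\hat\Theta^\top\hat\Gamma\hat\Theta a)^{1/2}},$$
where $a$ is the sum or the difference of the coordinate vectors of $j$ and its knockoff.

Put $u=(n^{-1}\log d)^{1/2}$ and $\ell=m_n+s_0$, so that $\ell u\to0$. Regard $\tilde X_S$ as a submatrix of an independent Gaussian $n\times d$ matrix $\tilde X$. With probability tending to one, for constants $C,c'>0$:

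- $|n^{-1}(X,\tilde X)^\top(X,\tilde X)-I|_\infty\le Cu$;
- $n^{-1}|X^\top\varepsilon|_\infty\le Cu$ and $|\varepsilon|_2\le2n^{1/2}$;
- more than $\ell$ indices satisfy $n^{-1}|X_j^\top\varepsilon|\ge c'u$.

The first two statements follow from union bounds. For the third, the variables $X_j^\top\varepsilon/|\varepsilon|_2$ are independent and standard normal. The number of them exceeding $(c\log d)^{1/2}$ is binomial with mean $d^{1-c/2+o(1)}\gg\ell$.

On this event, $\hat\Gamma^{-1}=I+o(1)$ in both the $\ell_\infty$ and $\ell_2$ operator norms.

**Step 1: the screening penalty is large.** Let $\hat b$ be the screening Lasso, $e=y-X\hat b$ and $h=\beta_0-\hat b$. Normalize its penalty $\varrho$ so that $n^{-1}|X^\top e|_\infty\le\varrho$ and $n^{-1}X_S^\top e=\varrho\operatorname{sgn}(\hat b_S)$. Since $h$ has at most $\ell$ nonzero entries,
$$n^{-1}X^\top e=h+n^{-1}X^\top\varepsilon+o(|h|_\infty)$$
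uniformly over coordinates. Thus $|h|_\infty\le C(\varrho+u)$.

Some coordinate has $h_j=0$ and $n^{-1}|X_j^\top\varepsilon|\ge c'u$. At that coordinate the display gives $\varrho\ge c'u/2$. Therefore
$$|e|_2\le2n^{1/2}+C(n\ell)^{1/2}\varrho=o(n\varrho). \tag{S.3}$$

**Step 2: the numerators are large.** Given $(X,y,S,\hat b)$, the entries of $\xi=n^{-1}\tilde X_S^\top e$ are $\mathcal N(0,|e|_2^2/n^2)$. By (S.3), all but $o_{\rm p}(|S|)$ of them satisfy $|\xi_j|\le\varrho/4$, and $|\xi|_\infty=O_{\rm p}(\varrho)$.

The least squares estimator on $Z$ is, uniformly over coordinates,
$$\hat\gamma^{\rm ls}=\begin{pmatrix}\hat b_S\\0\end{pmatrix}+\hat\Gamma^{-1}\begin{pmatrix}\varrho\operatorname{sgn}(\hat b_S)\\ \xi\end{pmatrix}
=\begin{pmatrix}\hat b_S+\varrho\operatorname{sgn}(\hat b_S)\\ \xi\end{pmatrix}+o_{\rm p}(\varrho).$$
Moreover, $\hat\gamma^{\rm bc}-\hat\gamma^{\rm ls}=(\hat\Theta^\top\hat\Gamma-I)(\hat\gamma^{\rm ls}-\hat\gamma)$ has sup-norm at most $C\ell\varrho_1\varrho_2=o(\varrho)$. For all but $o_{\rm p}(|S|)$ survivors, both choices of $a$ therefore give $|a^\top\hat\gamma^{\rm bc}|\ge\varrho/2$.

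**Step 3: the denominators are small.** The columns of $E=\hat\Gamma\hat\Theta-I$ have $\ell_2$-norm $o(1)$. Hence
$$a^\top\hat\Theta^\top\hat\Gamma\hat\Theta a=a^\top(I+E)^\top\hat\Gamma^{-1}(I+E)a=2+o(1).$$
The residuals $e'$ and $e$ have the same component orthogonal to $Z$. Thus $n\hat\sigma^2\le|e|_2^2+Cn\ell\varrho_3^2\hat\sigma^2$, and (S.3) gives $\hat\sigma=o(n^{1/2}\varrho)$.

It follows that all but $o_{\rm p}(|S|)$ survivors have both $p$-values at most $\alpha/2$. Once these are at least half of the survivors, both BH and its two-step version reject all of them. ∎

### A.2 Proof of Theorem 2

Under Condition 1, a fixed projection $P$ of rank at most $v$ satisfies
$$\mathbb P\{|P\varepsilon|_2^2>v+2(vx)^{1/2}+2x\}\le e^{-x}$$
for all $x>0$ (Hsu et al., 2012). Take $x=v\log\{e(1+\gamma^{-1})d/v\}$ and use $\binom dv\le(ed/v)^v$. The event
$$\mathcal E=\{|P_J\varepsilon|_2\le|J|^{1/2}w_d(|J|)\text{ for all nonempty }J\subseteq[d]\}$$
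then fails with probability at most $\sum_{v\ge1}(1+\gamma^{-1})^{-v}=\gamma$.

Suppose that $\mathrm{FDP}>\alpha-\gamma$. There is then a set $J$ of exactly $v=v_R$ false discoveries. Define $a_j=\hat s_j(\Delta_j/v)^{1/2}$ on $J$ and $a_j=0$ elsewhere, and put $f=X_SG^{-1}a$. Feasibility gives $|f|_2^2=a^\top G^{-1}a\le1$. Since $\hat s_j\beta_j^S\le0$ on $J$,
$$f^\top\varepsilon=a^\top(\hat\beta-\beta^S)\ge v^{-1/2}\sum_{j\in J}|\bar t_j|>v^{1/2}z_R. \tag{S.4}$$

Let $\lambda=\{\lambda_{\max}(G)+\lambda_{\min}(G)\}/2$. The vector $X_Sa/\lambda$ lies in the span of $X_J$, and
$$|f-X_Sa/\lambda|_2=|(I-G/\lambda)G^{-1/2}a|_2\le\delta(G).$$
Hence $|f-P_Jf|_2\le\delta(G)$, while $|P_Jf|_2\le1$. On $\mathcal E$, it follows that
$$f^\top\varepsilon\le\min\{|P_S\varepsilon|_2,\ |P_J\varepsilon|_2+\delta(G)|P_S\varepsilon|_2\}\le v^{1/2}z_R .$$
This contradicts (S.4). The probability bound follows, and it implies the FDR bound.

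For the last assertion, condition on $(y,S,\Delta)$. The covariance of $\omega$ is at most $I$. The same union bound shows that $|\omega_J|_2\le|J|^{1/2}w_m(|J|)$ for all nonempty $J\subseteq[m]$, except with probability $\gamma$. Adding this term to the argument above completes the proof. ∎

### A.3 Proof of Theorem 3

We need Lemma L1, whose proof is in Section B.1. Here and below, $N=\lfloor d/m\rfloor-1$.

**Lemma L1.** *Fix $b,p\in(0,1)$, and let $N$ exceed a constant depending only on $(b,p)$. Let $G\succ0$, let $\Delta\succ0$ be feasible, and let $\beta\in\mathbb R^m$. There is an invertible $d\times d$ design with the following property under Condition 2.*

*For each $x\in\mathbb R^m$ with $|x|_\infty\le b(2\log N)^{1/2}$ and each $B\in\{0,1\}^m$, there are a mean and a screen such that*
$$X_S^\top X_S=G,\qquad \beta^S=\beta-G^{-1}\Delta^{1/2}(B\circ x).$$
*If the $B_j$ are drawn independently of each other and of $\varepsilon$, with $\mathbb P(B_j=0)=p$, then $X_S^\top y\sim\mathcal N(G\beta,G)$ for every such $x$.*

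An $\alpha$-valid procedure has FDR at most $\alpha$ for each $(x,B)$. The same bound therefore holds after averaging over them.

#### A.3.1 Proof of (i)

Let $\zeta=\min\{q^{-1/2},1+\delta q^{-1/2}\}$ and $k=\lceil\pi m\rceil$. Choose $\zeta^2<r_1<r_2<r$ and $\tau=\lceil r_2L\rceil$, which is eventually at most $d$. Under $\mathbb E_{G,\beta}$ we have $Q\sim\chi^2_m$, so $Q=o_{\rm p}(mL)$ uniformly over the class.

Apply (S.1) to the $\Delta$ in the definition of the class. All but $o_{\rm p}(m)$ nonzero coefficients have $\Delta_j\hat\beta_j^2\ge\tau$. The value of (4) is thus at least $\{k-o_{\rm p}(m)\}\tau$.

At a maximizer, the zero coefficients contribute at most $Q$, again by (S.1). Each nonzero coefficient contributes at most $\tau$. Hence $k-o_{\rm p}(m)$ statistics satisfy $\bar t_j^2\ge r_1L$.

For $k'=k-o(m)$, (3) gives $z_{k'}^2\le\{\zeta^2+o(1)\}L$. It follows that $R\ge k-o_{\rm p}(m)$, and maximizing over $\tau$ can only increase $R$. By (S.2), $V=o_{\rm p}(m)$.

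The number of incorrect entries of $\hat s$ is at most $k-R+2V$, so it is $o_{\rm p}(m)$. It is also at most $m$, so its expectation is $o(m)$. ∎

#### A.3.2 Proof of (ii)

Choose $c\in(q,\min\{\pi,1/2\})$ close to $q$, and let $v=\lfloor cm\rfloor$.

**Step 1: the Gram matrix.** Since $v\le m-v$, there is an $(m-v)\times v$ matrix $H$ with orthonormal columns such that $H\mathbf 1=\{v/(m-v)\}^{1/2}\mathbf 1$. Then $H^\top\mathbf 1=\{(m-v)/v\}^{1/2}\mathbf 1$.

If $\delta=1$, take a small $\eta>0$ and set
$$F=\begin{pmatrix}(v/m)^{1/2}I_v\\(1-v/m)^{1/2}H\end{pmatrix},\qquad A=(1-\eta)FF^\top+\eta I,\qquad a=c+\eta,\qquad h=1 .$$
Here $F^\top F=I$ and $F\mathbf 1=(v/m)^{1/2}\mathbf 1$, so $A\mathbf 1=\mathbf 1$.

If $\delta<1$, set
$$A=\frac1{1+\delta}\begin{pmatrix}I_v&\delta H^\top\\ \delta H&I_{m-v}\end{pmatrix},\qquad a=\frac1{1+\delta},\qquad h=\frac{1+\delta\{(1-c)/c\}^{1/2}}{1+\delta}.$$

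In both cases, $G=A^{-1}$ satisfies $G\succeq I$ and $\delta(G)\le\delta$. The leading $v\times v$ block of $A$ is at most $aI$, and $(A\mathbf 1)_j\ge h$ for $j\le v$. By the hypothesis on $r$, we can choose $c$, $\eta$, $a'>a$ and $b\in(0,1)$ so that $(ra')^{1/2}<bh$.

**Step 2: the coefficients.** Let $\Delta'_j=1/a'$ for $j\le v$, and let the other diagonal entries be positive and sufficiently small. By continuity, $\Delta'^{1/2}A\Delta'^{1/2}\preceq I$, so $\Delta'$ is feasible.

With $k=\lceil\pi m\rceil$, put $\beta_j=(rL/\Delta'_j)^{1/2}$ for $j\le k$ and $\beta_j=0$ otherwise. Then $(G,\beta)\in\mathcal C(\pi,\delta,r)$.

**Step 3: the screen.** Apply Lemma L1 with $\Delta=I$ and $x=b(2\log N)^{1/2}\mathbf 1$. Then
$$\beta^S=\beta-Ax+A\{(\mathbf 1-B)\circ x\}.$$
Eventually $(\beta-Ax)_j\le-c_1L^{1/2}$ for all $j\le v$, where $c_1>0$ does not depend on $p$. The last term in the display has expected squared norm at most $pmL$. Hence $W=\#\{j\le v:\beta^S_j>0\}$ satisfies $\mathbb EW\le pm/c_1^2$.

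Let $T=\#\{j:\hat s_j\neq\operatorname{sgn}\beta_j\}$. The procedure's input has law $\mathcal N(G\beta,G)$, so consistency would give $\mathbb ET=o(m)$. Since $V\ge v-W-T$ and $R\le k+T$,
$$\mathrm{FDP}\ge(v-W-2T)/k .$$
Thus $\liminf\mathrm{FDR}\ge(c-p/c_1^2)/\pi$. This exceeds $\alpha$ for small $p$, which contradicts validity. ∎

### A.4 Proof of Theorem 4

#### A.4.1 Proof of (i)

Choose $\eta\in(0,1/2)$ so small that
$$(\alpha+2\eta)/\bar\Phi(2\eta)\le2\alpha+\epsilon. \tag{S.5}$$
Set
$$M^2=6/\eta^3,\qquad p=\eta^3/2,\qquad \kappa=(2\log N)^{1/2}/(2M),\qquad \tau=\eta^2\kappa^2 .$$
For large $N_0$, we have $\tau\ge cL$ with $c=\eta^2/(8M^2)$.

**Step 1: a dual certificate.** Let $\Delta$ maximize $\sum_j\log\Delta_j$ over diagonal matrices with
$$0\prec\Delta\preceq G,\qquad \Delta_j\beta_j^2\le\tau\quad\text{for all }j .$$
A maximizer exists, and the constraints are strictly feasible. Let $U=\{j:\Delta_j\beta_j^2<\tau\}$. By the definition of $K$,
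$$m-|U|\le K(G,\beta;cL). \tag{S.6}$$

The optimality conditions give a matrix $\Lambda\succeq0$ and numbers $\nu_j\ge0$, with $\nu_j=0$ on $U$, such that
$$\Delta_j^{-1}=\Lambda_{jj}+\nu_j\beta_j^2,\qquad (G-\Delta)\Lambda=0 .$$
Put $A=\Delta^{1/2}G^{-1}\Delta^{1/2}\preceq I$, and draw $u\sim\mathcal N(0,\Delta^{1/2}\Lambda\Delta^{1/2})$. The first identity shows that $\operatorname{Var}(u_j)\le1$, with equality on $U$. The second shows that $Au=u$ almost surely.

**Step 2: the screen.** Let $x_j=\kappa u_j$ if $|u_j|\le M$, and $x_j=0$ otherwise. Conditionally on $u$, apply Lemma L1 with $b=1/2$. Writing $e=u-(B\circ x)/\kappa$, we obtain
$$\Delta^{1/2}\beta^S=\Delta^{1/2}\beta-\kappa u+\kappa Ae,\qquad \mathbb Ee_j^2\le 3/M^2+p=\eta^3. \tag{S.7}$$
Since $|Ae|_2\le|e|_2$, the expected number of indices with $|(Ae)_j|>\eta$ is at most $\eta m$.

**Step 3: counting errors.** Given $u$, the procedure's input has law $\mathcal N(G\beta,G)$. Hence $\hat s$ is independent of $u$ and has the same law as under $\mathbb E_{G,\beta}$.

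Recall that $|\Delta_j^{1/2}\beta_j|\le\eta\kappa$. By (S.7), a discovery at $j$ is false whenever $\hat s_ju_j\ge2\eta$ and $|(Ae)_j|\le\eta$. Let $R_U$ be the number of discoveries in $U$. Since $R\le m$, validity gives
$$\alpha m\ge\mathbb EV\ge\bar\Phi(2\eta)\,\mathbb E_{G,\beta}(R_U)-\eta m .$$
Combining this with (S.5) and (S.6) proves (i). ∎

#### A.4.2 Proof of (ii)

Let $\eta=\min(\epsilon,1)/5$ and $\tau=\lceil3L/\{(\alpha-\gamma)\eta^2\}\rceil$. For large $N_0$, we have $\tau\le d$, $w_d(m)^2\le2L$ and $L\ge\eta^{-2}$. Since $\mathbb E_{G,\beta}Q=m$, the event $Q\le\eta mL$ has probability at least $1-\eta$. We work on this event.

Let $k=K(G,\beta;4\tau)$, and take a feasible $\Delta$ that attains it. By (S.1), at least $k-\eta m$ indices have $\Delta_j\hat\beta_j^2\ge\tau$. The value of (4) is therefore at least $(k-\eta m)\tau$.

At a maximizer, the number $k'$ of indices with $\bar t_j^2>\eta\tau$ is then at least $k-2\eta m$. If $k'\ge\eta m$,
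$$z_{k'}^2\le\frac{2L}{(\alpha-\gamma)\eta}<\eta\tau ,$$
so $R\ge k'$. If $k'<\eta m$, then $k<3\eta m$. In both cases $R\ge k-3\eta m$.

By (S.2), $V\le\eta m$. Taking expectations gives $\mathbb E_{G,\beta}(R-V)\ge k-5\eta m$. Since $4\tau\le CL$ for a suitable $C$, this proves (ii). ∎

### A.5 Proof of Theorem 5

Keep $\eta$, $M$, $\kappa$, $\Delta$, $U$ and $u$ from Section A.4.1, and use the design (S.8) of Section B.1. Let $\mathcal G$ be the set of multiples of $\kappa\eta^2$ in $[-\kappa M,\kappa M]$. Its size $g$ depends only on $\eta$.

If $|u_j|\le M$, let $x_j$ be $\kappa u_j$ rounded toward zero in $\mathcal G$. Otherwise let $x_j=0$. Then $e=u-x/\kappa$ satisfies $\mathbb Ee_j^2\le3/M^2+\eta^4\le\eta^3$.

**Step 1: the screen.** Draw $\theta_{ji}$ independently and uniformly from $\mathcal G$. Give the shared block of $y$ the mean $(G-\Delta)^{1/2}\beta$. Give coordinate $(j,i)$ the mean $\Delta_j^{1/2}\beta_j-\theta_{ji}$, and give the remaining coordinates mean zero.

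In group $j$, select copy $I_j=i$ with probability proportional to
$$W_{ji}=g\,\mathbf 1\{\theta_{ji}=x_j\}\exp(x_j\varepsilon_{ji}-x_j^2/2).$$
If all weights in the group vanish, select uniformly. For fixed $(x,\theta)$ this defines a mean and a screen. The resulting law $P_x$ of $(\theta,\varepsilon,I)$ thus has FDR at most $\alpha$.

**Step 2: a change of measure.** Define $P_x^*$ by
$$\frac{dP_x^*}{dP_x}=\prod_{j=1}^m\Big(\frac1N\sum_{i=1}^NW_{ji}\Big).$$
We have $\mathbb EW_{ji}=1$ and $\mathbb EW_{ji}^2=ge^{x_j^2}\le gN^{1/2}$. The variance of this density is at most $(1+gN^{-1/2})^m-1$. When $d\ge N_0m^3$ with $N_0$ large, the total variation distance between the two laws is at most $\eta$. Hence the FDR under $P^*_x$ is at most $\alpha+\eta$.

Under $P_x^*$, each $I_j$ is uniform, $\theta_{jI_j}=x_j$ and $\varepsilon_{jI_j}\sim\mathcal N(x_j,1)$. The other coordinates keep their original laws. The selected response coordinate is therefore $\mathcal N(\Delta_j^{1/2}\beta_j,1)$, and the law of $(y,S)$ does not depend on $x$. Also, $\beta^S=\beta-G^{-1}\Delta^{1/2}x$.

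**Step 3: conclusion.** The count in Step 3 of Section A.4.1 now applies with $\alpha+\eta$ in place of $\alpha$. By (S.5) and (S.6), the claimed bound on $\mathbb E(R)$ holds under $P_0^*$.

Under $P_0^*$, the noise is standard normal and independent of $(\theta,S)$, and $\beta^S=\beta$. The bound therefore holds for some fixed value of $(\theta,S)$. ∎

## B Proofs of Lemmas L1 and L2

### B.1 Proof of Lemma L1

We need the following one-dimensional lemma, proved in Section B.2.

**Lemma L2.** *Fix $b,p\in(0,1)$, and let $N$ exceed a constant depending only on $(b,p)$. Let $g_1,\dots,g_N$ be independent standard normal variables. Let $B\in\{0,1\}$ be independent of them, with $\mathbb P(B=0)=p$. For each $|x|\le b(2\log N)^{1/2}$, there is a randomized index $I$, depending on $(g_1,\dots,g_N,B)$, such that $g_I-Bx\sim\mathcal N(0,1)$.*

Split $\mathbb R^d$ into a shared block of dimension $m$, private coordinates indexed by $(j,i)\in[m]\times[N]$, and a remainder. Let $o_{ji}$ be the unit vectors of the private coordinates. Let $c_j$ be the $j$th column of $(G-\Delta)^{1/2}$, placed in the shared block. Define
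$$X_{(j,i)}=c_j+\Delta_j^{1/2}o_{ji}. \tag{S.8}$$
These columns are linearly independent. Order them by $j$, and complete them to a basis of $\mathbb R^d$. Any set $S$ consisting of one column from each group has Gram matrix $G$.

Take
$$\mu=\sum_j\beta_jc_j+\sum_{j,i}\big(\Delta_j^{1/2}\beta_j-B_jx_j\big)o_{ji}.$$
For every such $S$, we have $X_S^\top\mu=G\beta-\Delta^{1/2}(B\circ x)$. This gives the formula for $\beta^S$.

Independently in each group, choose $I_j$ by Lemma L2, applied to $g_{ji}=o_{ji}^\top(y-\mu)$, $B_j$ and $x_j$. For fixed $(x,B)$, this is a randomized function of $y$, so it is a screen. With $\varepsilon_0$ denoting the noise in the shared block,
$$X_S^\top y=G\beta+(G-\Delta)^{1/2}\varepsilon_0+\Delta^{1/2}\big(g_{jI_j}-B_jx_j\big)_{j\le m}.$$
The last vector is standard normal and independent of $\varepsilon_0$. Hence $X_S^\top y\sim\mathcal N(G\beta,G)$. ∎

### B.2 Proof of Lemma L2

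By symmetry, assume $x\ge0$. We use rejection sampling twice. The case $B=1$ nearly produces the shift $x$, and the case $B=0$ corrects the discrepancy.

*Case $B=1$.* Let $T=\frac{1+b}2(2\log N)^{1/2}$. Mark each index $i$ independently with probability $\phi_1(g_i)$, where $\phi_1(t)=\min\{1,e^{x(t-T)}\}$. Select the first marked index. If none is marked, select the index of the largest $g_i$.

The marking probability $q_1=\mathbb E\phi_1(g_1)$ satisfies
$$q_1\ge\bar\Phi(T)\ge N^{-1+c},\qquad q_1\ge e^{x^2/2-xT}\,\Phi(T-x),$$
for some $c=c(b)>0$ and all large $N$. The density $f$ of $g_I$ satisfies
$$f(t)\le\varphi(t)\phi_1(t)/q_1+N\varphi(t)\Phi(t)(1-q_1)^{N-2}.$$
We have $\phi_1(t)\le e^{x(t-T)}$, $\Phi(t)\le e^{xt+x^2/2}$ and $e^{x^2}\le N^2$. For large $N$, uniformly in $x$, these give
$$\frac{f(t)}{\varphi(t-x)}\le\frac1{\Phi(T-x)}+N^3(1-q_1)^{N-2}\le1+\frac p2 .$$

*Case $B=0$.* Define
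$$f_0(t)=\{\varphi(t)-(1-p)f(t+x)\}/p .$$
By the last bound, $f_0$ is a density with $1/2\le f_0/\varphi\le1/p$. For large $N$, we have $q_0=(1-p/2)^{N-1}\le1/2$. Hence
$$\phi_0=\frac p2\cdot\frac{f_0/\varphi-q_0}{1-q_0}$$
takes values in $[0,1]$, and $\mathbb E\phi_0(g_1)=p/2$.

Mark each $i\le N-1$ with probability $\phi_0(g_i)$. Select the first marked index, or $N$ if there is none. The density of $g_I$ is then
$$(1-q_0)\frac{\varphi\,\phi_0}{p/2}+q_0\varphi=f_0 .$$

Combining the two cases, $g_I-Bx$ has density $(1-p)f(\cdot+x)+pf_0=\varphi$. ∎
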